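# A CONVERSE CONVERGENCE THEOREM FOR ROBUST MEMORYLESS SEARCH DIRECTIONS IN CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the search directions that can be used at infeasible points of a nonlinear program in $n\ge 3$ variables. The rules considered are locally bounded, use derivatives of any fixed order at the current point only, and reverse sign when the variables are reflected. A rule is called robust if, on every problem, every bounded infinite run with diminishing, nonsummable step-lengths and sufficiently small errors has a limit point that is feasible or passes the stopping test. For a general class of first-order stopping tests, a rule is robust if and only if it decreases a lower semicontinuous merit function that depends on the constraint values alone and is the same for all problems. For the usual test of infeasible stationarity, and under a sign normalization, a rule is robust if and only if all its directions, and their limits at nonstationary infeasible data, are strict descent directions for the constraint violation. If a rule is not robust, then on an open set of problems, arbitrarily small, suitably chosen errors trap the iterates away from all stopping points. Backtracking on a penalty function or a filter does not release them. An error-free version in continuous time is proved for continuous, orthogonally invariant first-order rules.

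**Key words.** SQP algorithm, constrained optimization, infeasible stationary point, merit function, converse theorem

**AMS subject classifications.** 65K05, 90C30, 90C55

## 1. Introduction

This paper concerns the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in E,\qquad c_i(x)\ge 0,\ i\in I, \tag{1.1}$$

where $x\in R^n$ and $E$, $I$ partition $\{1,\dots,m\}$. Neither feasibility nor regularity of the constraints is assumed. A line search method sets $x_{k+1}=x_k+t_kd_k$. In the Han–Powell SQP method, $d_k$ minimizes a quadratic model subject to the linearized constraints, so it does not exist when these are inconsistent. The question is what to use in its place.

Powell [19] scales the violated constraint values by a common factor. For equality constraints this gives

$$\nabla c(x)^Td=-\theta c(x),\qquad 0\le\theta\le1. \tag{1.2}$$

For the constraints $1-e^x=0$, $x=0$ of Burke and Han [4], only $d=0$ satisfies (1.2). Liu and Yuan [16] discuss this example and caution against drawing a general conclusion from it. Fletcher [10] moves the linearized constraints into a penalty term. His direction always exists, but it may increase the violation.

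The robust methods of [4] and [16] give precedence to feasibility. They first reduce the linearized violation, and the objective may then act only in ways that preserve this reduction. The intended outcome is a Kuhn–Tucker point, an infeasible stationary point, or a degenerate feasible point. Steering rules [6] impose the same precedence. Facchinei et al. [9] show that such directions work with diminishing step-lengths, a penalty function being needed only in the proof. Filters and related devices [11, 13, 17] remove the penalty function from the acceptance test.

All of these results give sufficient conditions. One might hope that a better formula, perhaps using higher derivatives, could let the violation grow in places and still converge on every problem. The known failures concern particular constructions [1, 5, 7, 24]. The closest to our work are those of Wächter and Biegler [24] and Byrd, Marazzi, and Nocedal [5], for methods whose steps satisfy the linearized equations. Converse Lyapunov theorems [8] treat one dynamical system at a time and do not identify the Lyapunov function. Obstructions for whole classes of algorithms are known for equations and games [15, 18, 21, 22], but we know of no result that identifies the convergent directions for (1.1).

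We show that precedence of feasibility is necessary for memoryless directions. Let $n\ge3$, and let the direction be any locally bounded, reflection-symmetric, possibly set-valued function of the derivatives of $f$ and $c$ up to a fixed order at the current point. Robustness will mean subsequential convergence with diminishing steps in the presence of small errors (Definition 2.4).

- For every stopping test allowed by Definition 2.1, a rule is robust if and only if it decreases one function $\Phi(c(x))$ on all problems. This function depends neither on the objective nor on derivatives (Theorem 5.1).
- Suppose that the method stops at the infeasible stationary points of [16], and that it reduces the violation somewhere on each component of the set of infeasible constraint values. Then it is robust if and only if every pair in the closure of its graph over the nonstationary infeasible data gives strict descent for $\|c(x)_-\|$ (Theorem 5.2).
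- A nonrobust rule can be trapped by arbitrarily small errors on an open set of problems, including polynomial ones, and from an open set of starting points. Backtracking on a penalty function or a filter does not help (Lemma 3.3 and Theorem 5.1).
- For equality constraints, a robust rule that is invariant under linear recombination of the constraints must satisfy the equation in (1.2) with some $\theta\ne0$. It must therefore stop at every inconsistent linearization (Corollary 5.3).

Two restrictions should be kept in mind. First, the line search may use the whole history, but the rule for the direction may not. A penalty parameter that enters the direction and is driven to infinity is a form of memory, and our results do not exclude it. Second, the errors that maintain a trap are chosen adversarially. Section 6 removes them, in continuous time, for orthogonally invariant first-order rules.

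The proof treats the problem itself as a control, since its highest derivatives can be chosen freely along the path of the algorithm. Several tools are borrowed. The alternative between cycles and Lyapunov functions is familiar for cone fields [2, 23]. The use of normals to a closed set comes from Bony [3], and measuring the set of future states comes from Geroch [12]. The new step is Lemma 4.2, which eliminates the derivatives one order at a time.

Section 2 defines the algorithms. Section 3 turns cycles in the space of data into counterexamples, and section 4 analyzes rules without cycles. The main theorems are in section 5, and exact directions are treated in section 6.

## 2. The algorithms

Throughout, $n\ge3$, $m\ge1$ and $p\ge1$ are fixed, and $|\cdot|$ is the Euclidean norm. Let

$$K=\{y\in R^m: y_i=0\ (i\in E),\ y_i\ge0\ (i\in I)\},\qquad Y=R^m\setminus K .$$

Put $(y_-)_i=y_i$ for $i\in E$ and $(y_-)_i=\min(0,y_i)$ for $i\in I$. The violation is $h(y)=\|y_-\|$, where $\|\cdot\|$ is any monotone norm, for example an $l_q$ norm.

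The function $h$ is the distance to $K$ in this norm, so it is convex and positively homogeneous. Its directional derivative

$$h'(y;w)=\max_{\mu\in\partial h(y)}\mu^Tw=\inf_{t>0}\frac{h(y+tw)-h(y)}{t}$$

is upper semicontinuous in $(y,w)$. We have $\mu^Ty=h(y)$ for $\mu\in\partial h(y)$. By [20, Theorem 25.6],

$$\partial h(y)=\operatorname{conv}\{\lim\nabla h(y_k): y_k\to y,\ h\text{ is differentiable at }y_k\}. \tag{2.1}$$

For $y\in Y$, the set $T(y)=\{w:h'(y;w)<0\}$ is an open convex cone containing $-y$.

A *problem* is a $C^p$ map $F=(f,c):R^n\to R^{1+m}$. Its *jet* at $x$ is

$$jF(x)=(x,F(x),DF(x),\dots,D^pF(x)).$$

A general jet is a point $\sigma=(x,u_0,\dots,u_p)$ of a Euclidean space, where $u_j$ is a symmetric $j$-linear map. We write $\varphi$, $y$, $g$ and $A\in R^{n\times m}$ for the entries of $\sigma$ that stand for $f$, $c$, $\nabla f$ and $\nabla c$. We say that $\sigma$ lies *over* $y$.

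The stopping test is described by the set on which the method has to continue.

**DEFINITION 2.1.** *A continuation set is an open set $\Omega\subset Y\times R^{n\times m}$ such that, for every $y\in Y$, the section $\Omega_y=\{A:(y,A)\in\Omega\}$ is nonempty, connected, and invariant under $A\mapsto HA$ for all nonsingular $H$. Let $N$ be the open set of jets with $(y,A)\in\Omega$. A point $x$ is terminal for $F$ if $jF(x)\notin N$.*

The invariance says that the test does not depend on the coordinates in $R^n$. The main example is

$$\Omega^h=\{(y,A): y\in Y,\ h(y+A^Te)<h(y)\text{ for some }e\}.$$

Its terminal points are the feasible points and the infeasible stationary points of [16, Definition 3.1].

The set $\Omega^h$ is clearly open and invariant. Its section is the union over $e\neq0$ of the convex sets $\{A:A^Te\in T(y)\}$. If $e$ and $e'$ do not point in opposite directions, there is an $a$ with $a^Te>0$ and $a^Te'>0$, and both sets contain $-ay^T$. Opposite directions are joined through a third one. Hence $\Omega^h_y$ is nonempty and connected.

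When $m<n$, the pairs with $\operatorname{rank}A=m$ form another continuation set.

Let $\check\sigma=(x,u_0,-u_1,\dots,(-1)^pu_p)$ be the jet obtained by reflecting the problem about $x$.

**DEFINITION 2.2.** *A rule is a set $D\subset N\times R^n$ such that*

(1) *for each $\sigma\in N$ there is a $d$ with $(\sigma,d)\in D$;*

(2) *the part of $D$ over any compact subset of $N$ is compact;*

(3) *$(\sigma,d)\in D$ implies $(\check\sigma,-d)\in D$.*

*A tolerance is a continuous function $\delta:N\to(0,\infty)$. The $\delta$-admissible pairs are the elements of the open set*

$$D_\delta=\{(\sigma,d)\in N\times R^n:\operatorname{dist}((\sigma,d),D)<\delta(\sigma)\}.$$

A discontinuous, locally bounded formula is represented by the closure of its graph in $N\times R^n$, which does not change $D_\delta$. The tolerance accounts for errors in the data and in solving subproblems. It may shrink arbitrarily fast as the data become large or nearly terminal.

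**ALGORITHM 2.3.**

*Step 0.* Choose $x_0$ and set $k=0$.

*Step 1.* If $x_k$ is terminal, stop. Otherwise take any $d_k$ with $(jF(x_k),d_k)\in D_\delta$.

*Step 2.* Choose $t_k>0$ and set $x_{k+1}=x_k+t_kd_k$. Increase $k$ by one and return to Step 1.

**DEFINITION 2.4.** *A rule is robust if there is a tolerance $\delta$ such that, for every problem, every bounded infinite sequence generated by Algorithm 2.3 with*

$$t_k\to0,\qquad\sum_k t_k=\infty \tag{2.2}$$

*has a terminal limit point.*

Only one limit point is required, and any feasible point counts as a success. Optimality at feasible points is considered in Proposition 5.5.

*Example 2.5.* The following is a variant of the direction of [16], with all constraints kept in the first subproblem and no truncation. Let $\Omega=\Omega^h$, and let $(B,r)$ range over a compact set of pairs with $B$ positive definite and $r>0$. Let $d_1$ minimize $\frac12d^TBd+rh(y+A^Td)$. Let $d_2$ minimize $g^Td+\frac12d^TBd$ subject to

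$$(A^Td)_i=0\ \ (i\in E),\qquad (A^Td)_i\ge-\max\{0,(y+A^Td_1)_i\}\ \ (i\in I).$$

The closure of the set of pairs $(\sigma,d_1+d_2)$ is a rule. For $d=d_1+d_2$ we have $h(y+A^Td)\le h(y+A^Td_1)<h(y)$. Since $d_1$ is continuous in $(\sigma,B,r)$, every pair in the closure satisfies $h'(y;A^Td)<0$.

**LEMMA 2.6.** *Let $O\subset N\times R^n$ be an open set containing $D$. There is a tolerance $\delta$ such that the part of $D_\delta$ over any compact subset of $N$ lies in a compact subset of $O$.*

*Proof.* Given $\sigma_0\in N$, take a closed ball in $N$ with center $\sigma_0$ and radius $2\rho$. The part of $D$ over this ball is compact, so its closed $\epsilon$-neighborhood lies in $O$ for some $\epsilon\in(0,\rho)$. This compact neighborhood contains every pair with $|\sigma-\sigma_0|<\rho$ whose distance from $D$ is less than $\epsilon$.

Take a locally finite partition of unity $\{\chi_i\}$ subordinate to the balls of radius $\rho$, and put $\delta=\sum\chi_i\epsilon_i$. For each $\sigma$ there is an $i$ with $\chi_i(\sigma)>0$ and $\delta(\sigma)\le\epsilon_i$. A compact set meets only finitely many supports, which gives the result. □

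## 3. Cycles and traps

In sections 3 and 4 we fix a tolerance with $\delta(\check\sigma)=\delta(\sigma)$. Any tolerance can be reduced to such a symmetric one by taking $\min\{\delta(\sigma),\delta(\check\sigma)\}$.

Let $C(\sigma)$ be the set of nonempty finite sums $\sum\alpha_id_i$ with $\alpha_i>0$ and $(\sigma,d_i)\in D_\delta$. Each $C(\sigma)$ is a nonempty convex cone, and $C(\check\sigma)=-C(\sigma)$. The graph $C=\{(\sigma,d):d\in C(\sigma)\}$ is open, because a small change in the sum can be absorbed in $d_1$.

For $\sigma,\sigma'\in N$ with base points $x\ne x'$, write $\sigma\to\sigma'$ if there is a problem $F$ such that

$$jF(x)=\sigma,\qquad jF(x')=\sigma',\qquad x'-x\in C(jF(z))\ \text{ for all }z\in[x,x']. \tag{3.1}$$

We call this a *link*. Write $\sigma\prec\sigma'$ if a nonempty finite chain of links leads from $\sigma$ to $\sigma'$. A *cycle* is such a chain from a jet to itself. Different links may use different problems.

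**LEMMA 3.1.** (i) *If $0\ne d\in C(jF(x))$, then $jF(x-td)\to jF(x)\to jF(x+td)$ for all small $t>0$.*

(ii) *The relations $\to$ and $\prec$ are open subsets of $N\times N$.*

*Proof.* Part (i) holds because $C$ is open and its sections are cones.

For (ii), let $F$ satisfy (3.1). Fix smooth cutoffs $\chi,\chi'$ with disjoint compact supports, equal to one near $x$ and $x'$ respectively. Given jets $\tau,\tau'$ near $\sigma,\sigma'$, choose polynomial maps $G,G'$ of degree at most $p$ so that $F+\chi G+\chi'G'$ has the jets $\tau$ and $\tau'$ at their base points. These polynomials tend to zero as $(\tau,\tau')\to(\sigma,\sigma')$. Since $[x,x']$ is compact and $C$ is open, the last condition in (3.1) persists. Openness of $\prec$ follows by varying the first and last links. □

The next lemma realizes a cycle within a single problem.

**LEMMA 3.2.** *If there is a cycle, then there are a problem $F$ and a smooth embedded closed curve $\Gamma\subset R^n$ whose unit tangent satisfies $e(z)\in C(jF(z))$ for all $z\in\Gamma$.*

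*Proof.* Let the cycle be $\sigma_1\to\dots\to\sigma_l\to\sigma_1$, with indices taken modulo $l$. Subdividing links, we may assume $l\ge4$. By Lemma 3.1(ii) and $n\ge3$, we may perturb the jets so that any four base points $x_i$ are affinely independent. The polygon with these vertices is then simple, and adjacent edges are not parallel. Let $F_i$ be a problem for the link on $[x_i,x_{i+1}]$.

The derivatives of $F_{i+1}-F_i$ of orders $0,\dots,p$ vanish at $x_{i+1}$. Let $\chi$ be a smooth, compactly supported function equal to one near the origin. By Taylor's theorem,

$$\chi\big((x-x_{i+1})/\rho\big)\,(F_{i+1}-F_i)(x)\to0\quad\text{in }C^p\text{ as }\rho\to0.$$

Add this term to $F_i$ for every $i$, with $\rho$ small. Then (3.1) still holds, and now $F_i=F_{i+1}$ near $x_{i+1}$. Sufficiently thin neighborhoods of the edges overlap only where the maps agree. The maps therefore define one $C^p$ map near the polygon, which we extend to a problem $F$ by a cutoff.

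For $z$ near a vertex, both adjacent edge directions belong to the convex cone $C(jF(z))$. Round each corner inside such a neighborhood by a smooth arc whose tangents are nonnegative combinations of these two directions. This gives $\Gamma$. □

**LEMMA 3.3.** *Suppose that there is a cycle. Then there are a compact set $X$ with nonempty interior, a closed ball $\mathcal B\supset X$, and constants $\bar t>0$ and $M_0>0$ with the following property. For any $\beta\in(0,1)$ and $M>M_0$, there is a nonempty set of problems, open for the norm of $C^p(\mathcal B)$ and containing polynomial problems, on which:*

(i) *$X$ contains no terminal point, and $f<M_0$ and $h(c)<M_0$ on $X$;*

(ii) *at every $x\in X$ there is a $\delta$-admissible direction $d$ such that $x+td\in X$ for $0\le t\le\bar t$;*

(iii) *for the same $d$, each trial point $x+\beta^sd$, $s=0,1,\dots$, either lies in $X$ or has both $f>M$ and $h(c)>M$.*

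*Proof.* Take $F$ and $\Gamma$ from Lemma 3.2, and let $\pi$ be the nearest-point projection onto $\Gamma$. Put $X=\{x:\operatorname{dist}(x,\Gamma)\le\rho\}$. For small $\rho,\kappa>0$, the squared distance to $\Gamma$ is smooth near $X$, and

$$e(\pi x)-\kappa\nu\in C(jF(x))\qquad\text{for all }x\in X,\ |\nu|=1.$$

At $x\in\partial X$ take the outer normal $\nu=(x-\pi x)/\rho$. It is orthogonal to $e(\pi x)$, so the displayed vector has inner product $-\kappa$ with $\nu$. By the definition of $C$, some $\delta$-admissible $d$ has $\nu^Td<0$. At an interior point of $X$ take any admissible $d$.

In both cases there are closed balls $U$ about $x$ and $V$ about $d$, and a number $t_x>0$, such that

$$(jF(z),d')\in D_\delta,\quad z+td'\in X\qquad(z\in U\cap X,\ d'\in V,\ 0\le t\le t_x). \tag{3.2}$$

In the boundary case this holds because the squared distance to $\Gamma$ decreases along these segments.

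Cover $X$ by finitely many of the balls $U_i$, with corresponding $V_i$. Let $\bar t$ be the least of the corresponding numbers $t_x$. Choose $\mathcal B$ to contain all $z+td$ with $z\in X$, $d\in\bigcup V_i$ and $0\le t\le1$. Choose $M_0$ larger than $f$ and $h(c)$ on $X$.

Only finitely many trial lengths $\beta^s$, say $q$ of them, exceed $\bar t$. Let $Z_\epsilon=\{z:0<\operatorname{dist}(z,X)<\epsilon\}$. For any $x$, the directions $d$ for which one of these $q$ trial points lies in $Z_\epsilon$ form a set of volume at most $q\,\bar t^{-n}\operatorname{vol}Z_\epsilon$. For small $\epsilon$ this is less than the volume of every $V_i$. Hence at each $x\in U_i\cap X$ there is a $d\in V_i$ all of whose trial points lie in $X$ or at distance at least $\epsilon$ from $X$.

By a cutoff, change $F$ outside a neighborhood of $X$ so that it is constant, with $f=h(c)=M+1$, wherever $\operatorname{dist}(\cdot,X)\ge\epsilon$. The new problem satisfies (i)–(iii). The pairs in (3.2) for the finitely many $(U_i,V_i)$ form a compact subset of $D_\delta$, so (i)–(iii) persist under small perturbations in $C^p(\mathcal B)$. Polynomials are dense in that norm. □

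Consider a backtracking search that rejects a point at which both $f$ and $h(c)$ exceed their values at all earlier iterates. This covers decrease of $f+r_kh(c)$ for arbitrary $r_k\ge0$, its max-type nonmonotone versions, and filter tests. With the directions of Lemma 3.3, a run started in $X$ either ends in a line search failure or remains in $X$ forever. Nothing is required of the problem outside $\mathcal B$, so it may be feasible.

## 4. Stationary properties of rules without cycles

Let $Z$ be a subset of a Euclidean space. A vector $\nu$ is a *normal* to $Z$ at $q\in Z$ if $q$ is a nearest point of $Z$ to $q+s\nu$ for some $s>0$. In that case $\nu^Tq'(0)\le0$ for every differentiable curve $q(t)\in Z$, $t\ge0$, with $q(0)=q$.

The following is an elementary case of Bony's invariance principle [3].

**LEMMA 4.1.** *Let $W\subset R^a\times R^b$ be open, with connected sections $W_s=\{z:(s,z)\in W\}$. Let $Z$ be closed in $W$. If every normal to $Z$ has zero $R^b$-component, then $Z$ is a union of whole sections $\{s\}\times W_s$.*

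*Proof.* Let $q_0\in Z$ and $\psi=\operatorname{dist}(\cdot,Z)^2$. Each $q$ near $q_0$ has a nearest point $\bar q\in Z$, and $q-\bar q$ is a normal. For $e\in\{0\}\times R^b$ we obtain

$$\psi(q+e)\le|q+e-\bar q|^2=\psi(q)+|e|^2.$$

For small $e$, divide $[q_0,q_0+e]$ into $k$ equal parts. This gives $\psi(q_0+e)\le|e|^2/k$ for every $k$, so $q_0+e\in Z$. Each section of $Z$ is therefore both open and closed in $W_s$. □

**LEMMA 4.2.** *Let $Q$ be closed in $N$, and suppose that $\sigma\in Q$ and $\sigma\to\sigma'$ imply $\sigma'\in Q$. Then there is a set $R$, closed in $Y$, such that*

$$Q=\{\sigma\in N:y\in R\}.$$

*If $\mu$ is a normal to $R$ at $y$, then $(A\mu)^Td\le0$ for all $(\sigma,d)\in C$ over $y$.*

*Proof.* Let $N_j$ be the image of $N$ under the truncation $\sigma\mapsto(x,u_0,\dots,u_j)$. We show by downward induction on $j$ that $Q$ is the inverse image of a set $Q_j\subset N_j$. This is trivial for $j=p$. Suppose that it holds for some $j\ge0$. Truncation is an open map, so $Q_j$ is closed in $N_j$.

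Let $(\xi,\ell_0,\dots,\ell_j)$ be a normal to $Q_j$ at $q$, where $\ell_i$ is regarded as a linear functional of $u_i$. A *completion* of $q$ is a choice of $u_{j+1},\dots,u_{p+1}$ for which $\sigma=(x,u_0,\dots,u_p)$ lies in $N$. Then $\sigma\in Q$.

Let $F$ be the polynomial map of degree at most $p+1$ with derivatives $u_0,\dots,u_{p+1}$ at $x$, and let $d\in C(\sigma)$. By Lemma 3.1(i), $jF(x+td)\in Q$ for small $t\ge0$. Truncating this curve and differentiating gives

$$b(u_{j+1})^Td:=\xi^Td+\sum_{i=0}^j\ell_i(u_{i+1}[d])\le0. \tag{4.1}$$

Here $u[d]$ denotes insertion of $d$ in one argument of $u$. For fixed $q$ and a fixed normal, $b$ is an affine map into $R^n$.

We claim that

$$\text{if }\ell_j\ne0,\text{ then }b\text{ is onto, but }b(u_{j+1})\ne0\text{ for every completion.} \tag{4.2}$$

If the linear part of $b$ were not onto, there would be a $d\ne0$ with $\ell_j(u[d])=0$ for all $u$. But $u\mapsto u[d]$ is onto, since every homogeneous polynomial of degree $j$ is the derivative along $d$ of one of degree $j+1$. Hence $\ell_j$ would vanish.

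Next suppose that $b(u_{j+1})=0$ for some completion. Choose $0\ne d\in C(\sigma)$, and choose $u$ that is mapped to $d$ by the linear part of $b$. Replace $u_{j+1}$ by $u_{j+1}+su$. For small $s>0$ this is still a completion, and $d$ remains in its cone because $C$ is open. The left side of (4.1) is now $s|d|^2>0$, a contradiction. This proves (4.2).

Let $j\ge1$. Every value of $u_{j+1}$ occurs in a completion, so (4.2) forces $\ell_j=0$. The sections of $N_j$ in the variable $u_j$ are vector spaces for $j\ge2$ and equal $R^n\times\Omega_y$ for $j=1$. They are connected, so Lemma 4.1 completes the induction step.

We thus reach $j=0$. Write $\ell_0=(\mu_0,\mu)$, so that

$$b=\xi+\mu_0g+A\mu,\qquad g\in R^n,\ A\in\Omega_y.$$

Since $g$ is arbitrary, (4.2) gives $\mu_0=0$. Suppose that $\xi\ne0$.

If $\mu\ne0$, choose $A\in\Omega_y$ with $A\mu\ne0$ and a nonsingular $H$ with $HA\mu=-\xi$. Since $HA\in\Omega_y$, this contradicts (4.2).

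If $\mu=0$, then (4.1) gives $\xi^Td\le0$ both on $C(\sigma)$ and on $C(\check\sigma)=-C(\sigma)$. Thus $\xi$ is orthogonal to a nonempty open set, which is impossible.

Every normal to $Q_0$ therefore has the form $(0,0,\mu)$. Lemma 4.1, applied to the variables $(x,\varphi)$, gives the set $R$. If $\mu$ is a normal to $R$, then $(0,0,\mu)$ is a normal to $Q_0$ for every $(x,\varphi)$, and the last assertion is (4.1). □

For $y\in Y$ define the convex cone

$$P(y)=\{\mu\in R^m:(A\mu)^Td<0\text{ for all }(\sigma,d)\in C\text{ over }y\}.$$

**LEMMA 4.3.** *Let $y_k\to y\in Y$ and $\mu_k\to\mu\ne0$. If $(A\mu_k)^Td\le0$ for all pairs of $C$ over $y_k$, then $\mu\in P(y)$.*

*Proof.* A pair of $C$ over $y$ remains in $C$ when $y$ is replaced by $y_k$ and $k$ is large. Hence $(A\mu)^Td\le0$ for all pairs over $y$. Since $C$ is open, equality at one pair would give a local maximum of the nonzero bilinear form $(A,d)\mapsto(A\mu)^Td$. Such a form has no local maximum. □

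**LEMMA 4.4.** *Suppose that there is no cycle. Then $P(y)\neq\emptyset$ for every $y\in Y$. Moreover, there is a lower semicontinuous function $\Phi:Y\to[0,1]$ such that $\Phi(y')<\Phi(y)$ whenever $\sigma\prec\sigma'$ and $\sigma,\sigma'$ lie over $y,y'$.*

*Proof.* Let $\sigma$ lie over $y$. The set $S(\sigma)=\{\sigma':\sigma\prec\sigma'\}$ is open. Its closure $Q(\sigma)$ in $N$ contains $\sigma$, by Lemma 3.1(i). By Lemma 3.1(ii),

$$\tau\in Q(\sigma),\ \tau\prec\tau'\quad\Longrightarrow\quad\tau'\in S(\sigma). \tag{4.3}$$

Lemma 4.2 therefore applies to $Q(\sigma)$. In particular, $Q(\sigma)$ contains every jet of $N$ over $y$. By (4.3), all these jets have the same set $S(\sigma)$.

Let $R^\circ(y)$ and $R(y)$ be the projections of $S(\sigma)$ and $Q(\sigma)$ on $Y$. The first is open. The second is closed in $Y$ and contains both $R^\circ(y)$ and $y$.

The point $y$ is not interior to $R(y)$. Otherwise $\sigma$ would be interior to $Q(\sigma)$, and Lemma 3.1(i) would give $\tau\in Q(\sigma)$ with $\tau\to\sigma$. By (4.3) there would be a cycle.

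Choose $z_k\to y$ with $z_k\notin R(y)$. For large $k$, $z_k$ has a nearest point $y_k\in R(y)$, and $y_k\to y$. The vectors $(z_k-y_k)/|z_k-y_k|$ are unit normals. By Lemmas 4.2 and 4.3, any of their limit points belongs to $P(y)$.

Let $\Phi(y)$ be the standard Gaussian measure of $R^\circ(y)$. If $\sigma\prec\sigma'$, then $R^\circ(y')\subset R^\circ(y)$, and $R^\circ(y)$ is a neighborhood of $y'$. Since $y'$ is not interior to $R(y')$, the open set $R^\circ(y)\setminus R(y')$ is nonempty. Hence $\Phi(y')<\Phi(y)$.

Finally, for any sequence $y_k\to y$, openness of $\prec$ shows that each point of $R^\circ(y)$ belongs to $R^\circ(y_k)$ for large $k$. Fatou's lemma gives $\Phi(y)\le\liminf\Phi(y_k)$. □

## 5. Global convergence

The first theorem does not presuppose any measure of infeasibility.

**THEOREM 5.1.** *Let $n\ge3$, let $\Omega$ be a continuation set, and let $D$ be a rule. The following are equivalent.*

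(i) *$D$ is robust.*

(ii) *There are a tolerance $\delta$ and a real-valued lower semicontinuous function $\Phi$ on $Y$ such that, for every problem, $\Phi(c(x+td))$ is strictly decreasing on every interval of $t$ on which $(jF(x+td),d)\in D_\delta$.*

*If they hold, then for each $y\in Y$ there is a vector $\mu(y)\ne0$ such that*

$$(A\mu(y))^Td<0\qquad\text{for all }(\sigma,d)\in D\text{ over }y. \tag{5.1}$$

*If they fail, then the conclusions of Lemma 3.3 hold for every tolerance.*

*Proof.* If some symmetric tolerance has no cycle, Lemma 4.4 gives (5.1) and shows that admissible directions are nonzero. Segments with admissible directions are then links, so (ii) holds.

If every symmetric tolerance has a cycle, the conclusions of Lemma 3.3 hold for every tolerance. The step-lengths $t_k=\bar t/(k+1)$ then show that (i) fails. It remains to prove that (ii) implies (i).

Apply Lemma 2.6 with $O=D_\delta$ to obtain a tolerance $\delta'$. Suppose that a bounded infinite run with tolerance $\delta'$ satisfies (2.2) and has no terminal limit point. Its jets lie in a compact subset of $N$, so its pairs $(jF(x_k),d_k)$ lie in a compact subset of $D_\delta$. Thus $\{d_k\}$ is bounded, and there is an $\eta>0$ such that

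$$(jF(z),d)\in D_\delta\quad\text{whenever }|z-x_k|\le\eta\text{ and }|d-d_k|\le\eta\text{ for some }k. \tag{5.2}$$

Choose $k_0$ with $t_k|d_k|\le\eta/2$ for $k\ge k_0$. Then $\Phi(c(x_k))$ decreases for $k\ge k_0$. If $x^*$ is a limit point, lower semicontinuity gives

$$\Phi(c(x^*))\le\Phi(c(x_l))\qquad\text{for all }l\ge k_0. \tag{5.3}$$

Fix $k\ge k_0$ with $|x_k-x^*|\le\eta/2$, and fix $l>k$ with $\tau=t_k+\dots+t_{l-1}\ge1$. Let $x(s)$, $0\le s\le\tau$, be the polygonal path from $x_k$ to $x_l$ with successive velocities $d_k,\dots,d_{l-1}$. The path

$$x(s)+(1-s/\tau)(x^*-x_k)$$

is polygonal and leads from $x^*$ to $x_l$. Its velocities are $\delta$-admissible by (5.2). Hence $\Phi(c(x_l))<\Phi(c(x^*))$, contradicting (5.3). □

By (5.1), a robust method must stop wherever $\nabla c(x)\mu(c(x))=0$. Some form of infeasible stationarity is therefore part of the stopping test of every robust rule. For the usual test, the merit function can be identified.

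**THEOREM 5.2.** *Let $n\ge3$, let $\Omega=\Omega^h$, and let $D$ be a rule. Assume that over each connected component of $Y$ at least one pair of $D$ satisfies $h'(y;A^Td)<0$. Then $D$ is robust if and only if*

$$h'(y;A^Td)<0\qquad\text{for all }(\sigma,d)\in D. \tag{5.4}$$

*If (5.4) fails for a single pair, the conclusions of Lemma 3.3 hold for every tolerance.*

The extra assumption only fixes a sign, since a method that always increases the violation also has no cycles. The set $Y$ is connected unless the problem has a single constraint and it is an equality.

*Proof.* Suppose that (5.4) holds. It defines an open set of pairs, so by Lemma 2.6 it holds on some $D_\delta$. Along a segment with admissible direction, $h(c)$ is then continuous with a negative right derivative. Thus Theorem 5.1(ii) holds with $\Phi=h$.

Conversely, let $D$ be robust. As in the preceding proof, some symmetric tolerance has no cycle, and the corresponding cones $P(y)$ are nonempty.

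Let $\mu\in P(y)$. Then $A\mu\ne0$ for every $A\in\Omega^h_y$. Taking $A=aw^T$ with $a\neq0$ and $w\in T(y)$ shows that $\mu^Tw\ne0$ on $T(y)$. This cone is convex and contains $-y$, so

$$\mu^Ty\ne0,\qquad \operatorname{sign}(\mu^Tw)=-\operatorname{sign}(\mu^Ty)\quad\text{for all }w\in T(y). \tag{5.5}$$

Since $P(y)$ is convex, the sign of $\mu^Ty$ is the same for all $\mu\in P(y)$. Lemma 4.3, applied to unit vectors, shows that this sign is locally constant in $y$. At a pair of $D$ with $A^Td\in T(y)$ we have $\mu^TA^Td<0$, so the sign there is positive by (5.5). By assumption it is therefore positive throughout $Y$.

If $h$ is differentiable at $y\in Y$, then $T(y)=\{w:\nabla h(y)^Tw<0\}$. A linear function that is negative on this half-space is a positive multiple of $\nabla h(y)$. Hence $\nabla h(y)\in P(y)$.

For general $y\in Y$, each limit $\mu$ in (2.1) is nonzero, because $\mu^Ty=h(y)>0$. It belongs to $P(y)$ by Lemma 4.3. By convexity $\partial h(y)\subset P(y)$. Maximizing over the compact set $\partial h(y)$ gives (5.4). □

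In particular, the rule of Example 2.5 is robust without any update of $r$. With one inequality constraint and a rule that ignores $f$, Theorem 5.2 concerns the unconstrained minimization of the positive function $-c_1$. Even there, no finite number of derivatives allows a robust rule to go downhill at some points and uphill at others.

We now return to Powell's modification.

**COROLLARY 5.3.** *Let $I=\emptyset$, and let $D$ be a robust rule for any continuation set. Suppose that $D$ is unchanged when $c$ is replaced by $Hc$, for every nonsingular $m\times m$ matrix $H$. Then every pair of $D$ satisfies $A^Td=-\theta y$ for some $\theta\ne0$. Consequently, every point with inconsistent linearized constraints is terminal.*

*Proof.* Let $(\sigma,d)\in D$ and $\mu=\mu(y)$, and let $b^Ty=0$. The map $Hw=w+s(b^Tw)\mu$ fixes $y$ and is nonsingular for all but at most one real $s$. Applying (5.1) to the transformed jet gives

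$$\mu^TA^Td+s|\mu|^2\,b^TA^Td<0$$

for all such $s$. Hence $b^TA^Td=0$, and $A^Td$ is a multiple of $y$. It is nonzero by (5.1). □

Thus the defect shown by the example of Burke and Han is shared by every robust rule that has the invariance of the Han–Powell step. Continuous rules must also stop at degenerate feasible points.

**COROLLARY 5.4.** *Let $v$ be a continuous map from the whole space of jets to $R^n$. Suppose that its graph over $N$ is a robust rule satisfying the assumptions of Theorem 5.2. Then $v$ vanishes at every infeasible stationary point and at every feasible point where the Mangasarian–Fromovitz condition fails.*

*Proof.* Where $h$ is differentiable, $(A\nabla h(y))^Tv(\sigma)\le0$. This follows from (5.4) if $\sigma\in N$, and otherwise $A\nabla h(y)=0$. By continuity and (2.1), $(A\mu)^Tv(\sigma)\le0$ for all jets and all $\mu\in\partial h(y)$.

At the points in question, $A\mu=0$ for some nonzero $\mu\in\partial h(y)$. For feasible $y$ this is the dual form of the failure of the Mangasarian–Fromovitz condition, since $\partial h(y)$ generates the normal cone of $K$. Replace $A$ by $A+sv(\sigma)\mu^T$ in the inequality, divide by $s>0$, and let $s\to0$. This gives $|\mu|^2|v(\sigma)|^2\le0$. □

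Definition 2.4 accepts any feasible limit point. The necessary condition (5.4) also yields the usual three outcomes if the rule extends suitably to feasible points. The proof is essentially the ghost penalty argument of [9].

Let $N^+$ consist of $N$, for $\Omega=\Omega^h$, together with the feasible jets that violate the Fritz John conditions.

**PROPOSITION 5.5.** *Let $D$ satisfy (5.4). Let $D^+\subset N^+\times R^n$ agree with $D$ over $N$ and be compact over compact subsets of $N^+$. Suppose that its pairs at feasible jets satisfy $g^Td<0$ and $h'(y;A^Td)=0$. Continue Algorithm 2.3 from feasible iterates with directions from $D^+$. Then, for some tolerance, every bounded infinite run satisfying (2.2) has a limit point that is a Kuhn–Tucker point, an infeasible stationary point, or a feasible point where the Mangasarian–Fromovitz condition fails.*

*Proof.* Take $\delta$ from Lemma 2.6 for the open set defined by (5.4), and reduce it so that $\delta(\sigma)\le h(y)$. If the conclusion fails, the jets of the run lie in a compact subset of $N^+$.

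The errors tend to zero near feasible jets. Hence the closure $G$ of the set of pairs $(jF(x_k),d_k)$ is compact, and its feasible pairs belong to $D^+$. At each pair of $G$, either $h'(y;A^Td)<0$, or $h'(y;A^Td)=0$ and $g^Td<0$.

The relatively open subsets of $G$ on which $g^Td+rh'(y;A^Td)<0$ increase with $r$ and cover $G$. One $r>0$ therefore works for all pairs. The difference quotients of $h$ decrease as $t\downarrow0$, so a second use of compactness gives $\eta>0$ such that

$$g^Td+r\,\frac{h(y+tA^Td)-h(y)}{t}\le-\eta$$

on $G$ for all small $t>0$. Hence $f+rh(c)$ decreases by at least $\eta t_k/2$ at every late iteration. This contradicts (2.2) and the boundedness of the run. □

## 6. Exact directions

The errors were used above to close a cycle and to keep the iterates near it. For a natural class of first-order rules, periodic motion occurs without them.

Let $p=1$ and $\Omega=\Omega^h$, and write $z=(\varphi,y)$ and $J=(g,A)$. We consider continuous directions $v(z,J)$ on $N$ with

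$$v(z,\Theta J)=\Theta v(z,J)\qquad\text{for all orthogonal }\Theta. \tag{6.1}$$

An example is Fletcher's subproblem with $B_k$ the identity, no trust region, and a penalty parameter given by any positive, continuous, orthogonally invariant function of the data. A zero of $v$ in $N$ is already a failure, so we assume that there is none.

**THEOREM 6.1.** *Let $n\ge3$, and let $v$ be continuous and nowhere zero on $N$ and satisfy (6.1). Suppose that $h'(y;A^Tv)<0$ at some jet over each component of $Y$, and that $h'(y;A^Tv)>0$ at some jet. Then there is a $C^1$ problem for which $\dot x=v(F(x),\nabla F(x))$ has a periodic solution. Its orbit is a circle of infeasible, nonstationary points.*

*Proof.* Put $w(z,J)=J^Tv(z,J)/|v(z,J)|$. We first show that, for some $z_0=(\varphi_0,y_0)$, the vectors $w(z_0,J)$ generate $R^{1+m}$ as a convex cone.

Suppose not. Then for each $z$ there is an $\ell=(\mu_0,\mu)\ne0$ with $(J\ell)^Tv(z,J)\le0$ for all $J\in R^n\times\Omega^h_y$. If $J\ell=0$, replacing $J$ by $J+sv\ell^T$ with small $s>0$ violates this inequality. So $J\ell$ never vanishes. It follows that $\mu_0=0$ and that (5.5) holds.

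Fix a unit vector $a$ and take $J=(0,-ay^T)$. By (6.1), $v(z,J)=\theta(z)a$, where $\theta$ is continuous and nonzero. The inequality gives $\theta(z)\,\mu^Ty>0$. At the assumed descent jets, (5.5) gives $\mu^Ty>0$. Hence $\theta>0$ and $\mu^Ty>0$ everywhere.

As in Theorem 5.2, $\mu$ is then a positive multiple of $\nabla h(y)$ wherever this gradient exists. Continuity and (2.1) give $h'(y;A^Tv)\le0$ on $N$, contrary to the hypothesis. So $z_0$ exists.

Finitely many vectors $w(z_0,J_i)$ already generate $R^{1+m}$. Take a continuous loop $J(t)$, $0\le t\le1$, in the connected open set $R^n\times\Omega^h_{y_0}$ through all the $J_i$. We choose its speed by averaging, as in convex integration [14].

The integrals $\int_0^1\alpha(t)w(z_0,J(t))\,dt$, with $\alpha$ positive, continuous and periodic, form a convex cone whose closure contains every $w(z_0,J_i)$. This cone is therefore the whole space. Choose a weight whose integral is zero, and weights whose integrals are the coordinate vectors. Combining them gives weights $\alpha_\lambda$, affine in $\lambda\in R^{1+m}$ and positive for $|\lambda|\le\rho$, with some $\rho>0$, such that

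$$\int_0^1\alpha_\lambda(t)\,w(z_0,J(t))\,dt=\lambda .$$

On the set of pairs $(z(\cdot),\lambda)$ with $z(\cdot)$ continuous, $|z(t)-z_0|\le\eta$ and $|\lambda|\le\rho$, consider the map

$$(z,\lambda)\mapsto\Big(z_0+\epsilon\int_0^{\,\cdot}\alpha_\lambda\,w(z,J)\,dt,\ \ \lambda-\int_0^1\alpha_\lambda\,w(z,J)\,dt\Big).$$

For small $\eta$ it is well defined and its second component has norm at most $\rho$. For small $\epsilon>0$ it then maps the set into itself. It is continuous and compact, so Schauder's theorem gives a fixed point. At this point $z'=\epsilon\alpha_\lambda w(z,J)$ and $z(1)=z(0)$.

In the parameter $s$ defined by $ds=\epsilon\alpha_\lambda dt$, we obtain periodic functions with $dz/ds=w(z,J)$. Let $\gamma(s)$ be a circle, parametrized by arc length, with the same period. The rotations taking $v(z(s),J(s))/|v(z(s),J(s))|$ to $\gamma'(s)$ form a bundle over the circle with connected fiber $SO(n-1)$. Hence there is a continuous periodic choice $\Theta(s)$, and

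$$\frac{dz}{ds}=(\Theta J)^T\gamma' .$$

Since $\Theta J$ is continuous, it follows that

$$z(s')-z(s)-(\Theta J)(s)^T(\gamma(s')-\gamma(s))=o(|\gamma(s')-\gamma(s)|)$$

uniformly on the circle. This is the hypothesis of Whitney's $C^1$ extension theorem [25]. It gives a $C^1$ map $F$ with $F(\gamma)=z$ and $\nabla F(\gamma)=\Theta J$. These jets lie in $N$, and by (6.1) the direction $v$ at $\gamma(s)$ is a positive multiple of $\gamma'(s)$. A change of time gives the periodic solution. □
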